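# Transformers Use Sampling Noise to Learn Functions That Functional Gradient Descent Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chen and Sra showed that attention layers can run functional gradient descent (FGD), which is Bayes optimal when the activation matches the kernel of the data. They also identified a family of weights that moves the covariates, FGD++, and asked what this movement achieves. We determine the optimal long-prompt loss of both families for uniform covariates on the sphere, for every rotation-invariant kernel and every non-polynomial, locally Lipschitz entrywise activation. FGD learns all kernels exactly when neither the even nor the odd part of the activation is a polynomial. ReLU, GELU, SiLU and sigmoid all fail this test. Single-head FGD++ learns all kernels exactly when the activation is not odd. For these four activations the gain provably comes from sampling noise: adding the correctly labelled mirror images of the demonstrations removes it, whatever the weights. Finally, two ReLU layers learn odd spherical harmonics of degree $k\ge3$ from the optimal order $d^k$ of demonstrations, while FGD cannot beat the zero predictor at any depth.

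## 1 Introduction

One explanation of in-context learning is that the layers of a Transformer run an optimization algorithm on the prompt. Linear attention can run gradient descent for least squares. It can also run GD++, which improves conditioning by transforming the covariates (von Oswald et al., 2023; Ahn et al., 2023).

Cheng, Chen and Sra (2023), hereafter CCS, extended this picture to non-linear attention. With the covariates held fixed, their Transformer runs gradient descent in a function space. If the activation equals the kernel generating the labels, it converges to the Bayes predictor. Their Theorem 2 concerns a larger family, FGD++, which also moves the covariates. They leave its interpretation open, and suggest that it might compensate for a mismatched activation. This leads to two questions.

> **(Q1)** How far can the matching condition be relaxed, with and without moving the covariates?
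>
> **(Q2)** Where does the benefit of moving the covariates come from?

The infinite-prompt limit suggests that there is no benefit. For uniform covariates on the sphere, the population version of an FGD++ layer only multiplies all covariates by a common scalar.

We show that this limit gives the wrong answer. A finite prompt departs from the symmetry $x\mapsto-x$ by about $n^{-1/2}$. **FGD++ can amplify this departure and use it to learn functions that are orthogonal to everything FGD can output.**

### 1.1 Main Contributions

1. In Theorem 1, we find the exact error floor $\kappa(h)$ of Transformers with activation $h$ and fixed covariates.
2. In Theorem 2, our main result, we show that for non-polynomial $h$, **FGD++ is consistent for every kernel if and only if $h$ is not odd**.
3. In Theorem 3, we show that for ReLU-like and sigmoid-like activations, **sampling noise is necessary** to go below the floor. Optimizing the weights does not commute with the infinite-prompt limit.
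4. In Theorem 4, we give a two-layer ReLU example with the optimal order of sample complexity and compute its limiting loss.

| Result | Activation | Weights | Prompt | Loss |
|---|---|---|---|---|
| Thm. 1 | any | fixed covariates | i.i.d. | $\ge\kappa(h)$, tight |
| Thm. 2 | non-polynomial, not odd | FGD++ | i.i.d. | optimum $\to0$ |
| Thm. 2 | non-polynomial, odd | any | i.i.d. | $\ge\kappa(h)$, tight |
| Thm. 3(A) | ReLU- or sigmoid-like | any | mirrored | $\ge\kappa(h)$ |
| Thm. 3(B) | ReLU- or sigmoid-like | bounded size and norm | i.i.d. | $\ge\kappa(h)-O(n^{-1/2})$ |
| Thm. 4 | ReLU | two FGD++ layers | i.i.d., degree $k$ | $O_k(d^k/n+d^{-1/2})$ |

### 1.2 Related Work

Young (2026), Yan et al. (2026) and Kang et al. (2026) study attention as an iterative solver for the kernel system of the task. Other constructions for non-linear regression enlarge the architecture. Furuya et al. (2025) and Ching et al. (2026) use feed-forward layers. Hsu et al. (2026) build features with ReLU attention, using positional encodings, a constant coordinate, scratch coordinates and a number of heads that grows with $n$. Theorems 2 and 4 use one head and none of these additions. Sun et al. (2025) prove that linear attention alone cannot beat linear predictors.

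The parity obstruction behind Theorem 1 is known for bias-free two-layer ReLU networks (Bach, 2017; Basri et al., 2019). Zhang et al. (2025) show that such networks behave linearly on mirrored data, while deeper feed-forward networks do not. Theorem 3 uses the same cancellation, which for attention persists at every depth. Theorem 2 is an in-context counterpart of the activation criterion of Leshno et al. (1993).

Geshkovski et al. (2023) study mean-field token dynamics. Closest to our mechanism, Bruno et al. (2025) show that these dynamics amplify $n^{-1/2}$ fluctuations of the uniform law into clusters. They do not consider labels or prediction loss. Our construction borrows the Lie saturation method from control theory (Jurdjevic and Kupka, 1981). Agrachev and Sarychev (2022) apply related methods to deep networks.

## 2 Setup: In-context learning with entrywise attention

**Input data.** Let $d\ge2$, and let $\sigma$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^d$. The demonstrations $x_1,\dots,x_n$ and the query $x_{n+1}$ are i.i.d. from $\sigma$. The labels are $y_i=f(x_i)$, where $f$ is an independent random function with

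$$\mathbb E f(x)f(x')=\mathcal K(\langle x,x'\rangle),\qquad \mathcal K=\sum_{j\ge0}\kappa_jP_j,\qquad \kappa_j\ge0,\quad\sum_j\kappa_j<\infty .$$

Here $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$ (Appendix C). Every continuous rotation-invariant kernel has this form.

**Transformers.** The activation $h:\mathbb R\to\mathbb R$ is locally Lipschitz throughout. Tokens $z_i=(u_i,g_i)$ start at $(x_i,y_i)$, except that the query's label starts at $0$. A layer with heads indexed by $s$ performs

$$z_i\leftarrow z_i+\frac1n\sum_s\sum_{j\le n}\begin{bmatrix}A^s&0\\0&r^s\end{bmatrix}z_j\;h(u_j^\top W^su_i).\tag{1}$$

This is the model of CCS under their Assumptions 1 and 5, with $W=B^\top C$ and a factor $1/n$ taken out of the value matrix. We compare two classes, both of arbitrary depth.

- **FGD:** all $A^s=0$, with any number of heads and any $W^s$.
- **FGD++:** one head, with $A=aI$ and $W=\beta I$. Each layer has three scalars $(a,r,\beta)$.

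The first class contains the weights in Theorem 1 of CCS. The second is the family in their Theorem 2, in whitened coordinates.

**The in-context loss.** The loss of weights $\theta$ is $\mathcal L_n(\theta)=\mathbb E(g_{n+1}+y_{n+1})^2$ after the last layer. Its infima over the two classes are $\mathcal L_n^{\rm FGD}$ and $\mathcal L_n^{++}$.

Regard $f(x)$ as a vector $\phi(x)$ in the Hilbert space $\mathbb H$ of square-integrable random variables. The query is never a key. Hence, given the demonstrations, (1) defines token functions $(T_\ell(x),g_\ell(x))$ on all of $\mathbb S$, starting from $(x,\phi(x))$. The query's label entry is $g_\ell(x_{n+1})-\phi(x_{n+1})$. So at depth $L$,

$$\mathcal L_n(\theta)=\mathbb E\,\|g_L\|^2_{L^2(\sigma;\mathbb H)}.\tag{2}$$

Moreover, $g_L-\phi$ is an $\mathbb H$-valued linear combination of functions $h(\langle w,T_\ell(\cdot)\rangle)$, with each $w$ depending only on the demonstrations and the weights.

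### 2.1 Examples of Activations

Write $h=h_{\rm even}+h_{\rm odd}$.

**Definition 1.** A degree $j$ is *invisible* to $h$ if the part of $h$ with the parity of $j$ is zero or a polynomial of degree less than $j$. Put $\kappa(h)=\sum_{j\text{ invisible}}\kappa_j$.

**Example 1 (ReLU-like).** Call a non-polynomial $h$ ReLU-like if $h_{\rm odd}$ is linear. This covers ReLU, leaky ReLU, GELU, SiLU and softplus, whose invisible degrees are $3,5,7,\dots$

**Example 2 (Sigmoid-like).** Call a non-polynomial $h$ sigmoid-like if $h_{\rm even}$ is constant. The invisible degrees of the sigmoid are $2,4,6,\dots$

**Example 3.** Squared ReLU has invisible degrees $4,6,8,\dots$ The exponential has none.

For the exponential kernel used by CCS, every $\kappa_j$ is positive. So $\kappa(h)>0$ whenever some degree is invisible.

## 3 Functional gradient descent *cannot* learn invisible degrees

**Theorem 1.** *For every $h$, $\mathcal K$ and $n$, we have $\mathcal L_n^{\rm FGD}\ge\kappa(h)$. Moreover $\mathcal L_n^{\rm FGD}\to\kappa(h)$ as $n\to\infty$, and one head with scalar $W$ suffices for this limit.*

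*Proof.* Here $T_\ell(x)=x$. By the Funk–Hecke formula (11), each $h(\langle w,\cdot\rangle)$ is orthogonal to the spherical harmonics of invisible degree. So $g_L$ and $\phi$ agree in those degrees. The degree-$j$ component of $\phi$ has squared norm $\kappa_j$, and (2) gives the lower bound. The limit is proved in Step 3 of Appendix A.1. ∎

Thus FGD is consistent for every kernel exactly when neither part of $h$ is a polynomial. The lower bound also applies to every one-layer Transformer, whose prediction does not depend on $A$.

## 4 Transformers *can* learn them by moving the covariates

### 4.1 Theorem 2: Oddness is the only obstruction

**Theorem 2.** *Suppose $h$ is not a polynomial. For every $d\ge2$ and every $\mathcal K$,*

$$\lim_{n\to\infty}\mathcal L_n^{++}=\begin{cases}0&\text{if $h$ is not odd},\\ \sum_{j\text{ even}}\kappa_j&\text{if $h$ is odd}.\end{cases}$$

*If $h$ is odd, every Transformer (1) has loss at least $\sum_{j\text{ even}}\kappa_j$, for every $n$.*

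The proof is in Appendix A. Its idea is as follows. Gradient steps can already remove all error of one parity. The even part of $h$ moves the covariates along a vector field whose population value is zero. After multiplication by $\sqrt n$, this field converges to a Gaussian field. The resulting change in the attention matrix couples even functions to odd ones. We use it to rotate the remaining error into the parity that gradient steps can remove. The main lemma shows that, almost surely, no non-zero function escapes these rotations.

Theorem 2 confirms the suggestion of CCS about mismatched activations, in the limit of long prompts. It also shows that covariate transformations do more than improve conditioning, since FGD keeps its floor at unlimited depth.

There are two caveats. The theorem concerns optimal weights, which depend on $n$, and gives no bound on depth. Also, the floors are statements about the bias-free, attention-only model (1).

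### 4.2 Theorem 3: Sampling noise is necessary

The *mirrored prompt* has the $2n$ demonstrations $(x_i,f(x_i))$ and $(-x_i,f(-x_i))$, and (1) is normalized by $1/(2n)$. It contains the i.i.d. prompt, all its labels are correct, and it satisfies the distributional Assumptions 2 and 3 of CCS.

**Theorem 3.** *Let $h$ be ReLU-like or sigmoid-like, and consider any Transformer (1).*

*(A) On the mirrored prompt, its loss is at least $\kappa(h)$.*

*(B) Suppose its depth, number of heads and weight norms are at most $\Lambda$. On the i.i.d. prompt,*

$$\sqrt{\mathcal L_n(\theta)}\ge\sqrt{\kappa(h)}-C/\sqrt n,$$

*where $C$ depends only on $h$, $\Lambda$ and $\mathcal K(1)$.*

*Proof.* (A) Suppose $T_\ell$ is odd. In each head, the pair $\pm x_j$ contributes

$$\tfrac1nA\,T_\ell(x_j)\,h_{\rm odd}\big(T_\ell(x_j)^\top WT_\ell(x)\big)$$

to $T_{\ell+1}(x)$. By induction every $T_\ell$ is odd.

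If $h_{\rm odd}$ is linear, every $T_\ell$ is linear, and the proof of Theorem 1 applies. If $h_{\rm even}$ is constant, each $h(\langle w,T_\ell(\cdot)\rangle)$ is that constant plus an odd function. It is again orthogonal to the invisible degrees.

(B) We use the standard propagation-of-chaos argument, with the mirrored prompt as the reference system. Write a layer as $z\leftarrow z+\frac1n\sum_jG(z_j,z)$ on $\mathbb R^d\oplus\mathbb H$. All tokens stay in a ball on which $G$ is bounded and Lipschitz, with constants depending only on $h,\Lambda,\mathcal K(1)$.

Let $z_\ell(x)$ and $\bar z_\ell(x)$ be the token functions of the i.i.d. and mirrored prompts. Let $e_\ell$ be the maximum over $i\le n+1$ of the root mean square of $z_\ell(x_i)-\bar z_\ell(x_i)$. Averaging over the original $n$ points instead of all $2n$ changes the update of $\bar z_\ell(x_i)$ by

$$\frac1{2n}\sum_{j\le n}\big[G(\bar z_\ell(x_j),\bar z_\ell(x_i))-G(\bar z_\ell(-x_j),\bar z_\ell(x_i))\big].$$

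Condition on $x_i$ and on the unordered pairs $\{\pm x_j\}$, which determine $\bar z_\ell$. All summands are bounded, and those with $j\ne i$ are independent and centered. Hence $e_{\ell+1}\le Ce_\ell+C/\sqrt n$. Since $e_0=0$, part (A) and the triangle inequality finish the proof. ∎

For ReLU, GELU, SiLU or sigmoid attention with the exponential kernel, Theorems 2 and 3 give

$$\lim_{n\to\infty}\inf_\theta\mathcal L_n(\theta)=0<\kappa(h)\le\inf_\theta\liminf_{n\to\infty}\mathcal L_n(\theta).$$

So any fixed Transformer that beats the floor must get worse on sufficiently long prompts. For large $n$, adding the mirror images raises the loss even after the weights are re-optimized.

### 4.3 Theorem 4: Two ReLU layers turn noise into a bias

Let $h=\mathrm{relu}$ and $\mathcal K=P_k$, with $k\ge3$ odd and fixed. Then $\kappa(h)=1$, which is the loss of the zero predictor. Let $N\sim d^k/k!$ be the dimension of the degree-$k$ harmonics.

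Consider the two FGD++ layers

$$(a,r,\beta)=(-2d\gamma,\,0,\,1)\quad\text{and}\quad(0,\,r,\,\pm1),\qquad\gamma\ne1,$$

and put

$$c=\frac{2\gamma^2d^{3/2}}{\pi n(1-\gamma)^2}.$$

Let $G$ be a standard Gaussian and $\mathrm{He}_j$ the monic Hermite polynomials.

**Theorem 4.** *(A) If $d\to\infty$, $n/N\to\alpha\in(0,\infty)$ and $c\to c_*\in[0,\infty)$, then*

$$\min_r\mathcal L_n\to\frac1{1+\alpha\,\Gamma_\pm(c_*)},\qquad \Gamma_\pm(c)=\frac{\mathrm{He}_{k-2}(c)^2\,e^{-c^2}}{2\pi\,k!\;\mathbb E\,\mathrm{relu}(\pm(G+c))^2}.$$

*(B) For all $d$ and $n$, some $\gamma,r$ give $\mathcal L_n\le C_k(d^k/n+d^{-1/2})$.*

*(C) If $f$ is a centered Gaussian process, every predictor has loss at least $1-n/N$.*

The proof is in Appendix B. The depth is optimal by Theorem 1, and the order $d^k$ is optimal by (C). Part (C) is the usual dimension bound; compare Ghorbani et al. (2021).

The first layer nearly cancels the residual stream, so the sampling noise becomes visible. That noise adds almost the same number $c$ to the query's attention scores, and a shifted ReLU has non-zero odd Hermite coefficients. A bias of constant size requires $|1-\gamma|\asymp d^{3/4}/\sqrt n$. Step sizes much further from $1$ give $c_*=0$, where $\Gamma_\pm(0)=0$ and nothing is learned.

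## 5 Summary and Future Directions

For non-polynomial entrywise activations, consistency does not require the activation to match the kernel. It requires two non-polynomial parity parts if the covariates are fixed, and only a non-zero even part if they can move. For ReLU-like and sigmoid-like activations, the whole difference is due to sampling noise. Three questions remain open.

- **Polynomial activations.** Theorem 2 does not decide cases such as $h(t)=t^2$.
- **Finite prompts and depth.** Can FGD++ approach the Bayes loss at each fixed $n$? How many layers does Theorem 2 need?
- **Training.** We do not know whether gradient-based training finds the narrow range of step sizes in Theorem 4.

## References

- A. Agrachev, A. Sarychev (2022). Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.*
- K. Ahn, X. Cheng, H. Daneshmand, S. Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
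- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman (2019). The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*.
- G. Bruno, F. Pasqualotto, A. Agazzi (2025). Emergence of meta-stable clustering in mean-field transformer models. *ICLR*.
- X. Cheng, Y. Chen, S. Sra (2023). Transformers implement functional gradient descent to learn non-linear functions in context. arXiv:2312.06528.
- M. Ching et al. (2026). Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.
- Y. Cho, L. Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- R. DiPerna, P.-L. Lions (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.
- T. Furuya, M. de Hoop, G. Peyré (2025). Transformers are universal in-context learners. *ICLR*.
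- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet (2023). A mathematical perspective on Transformers. arXiv:2312.10794.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- A. Hsu, Z. Shen, W. Liao, R. Lai (2026). Understanding in-context learning for nonlinear regression with transformers: attention as featurizer. arXiv:2605.05176.
- V. Jurdjevic, I. Kupka (1981). Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier*.
- G. Kang, C. J. Lee, X. Cheng (2026). Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- H. Sun, A. Jadbabaie, N. Azizan (2025). On the role of transformer feed-forward layers in nonlinear in-context learning. arXiv:2501.18187.
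- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- M. Yan, D. Li, C. Kulick, S. Tang (2026). Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475.
- R. Young (2026). Characterizing the representational capacity of neural processes. arXiv:2605.24210.
- Y. Zhang, A. Saxe, P. Latham (2025). When are bias-free ReLU networks effectively linear networks? *TMLR*.

# Appendix

## A Theorem 2: Consistency of FGD++

### A.1 Proof of Theorem 2

Assume first that $h$ is neither odd nor a polynomial. Let $\mathcal D$ be the linear span of the functions $h(\beta\,\cdot)$, $\beta\in\mathbb R$. It contains all dilations of both parts of $h$.

Let $q=h_{\rm even}$ if this is not a polynomial, and $q=h_{\rm odd}$ otherwise. Then $q$ is not a polynomial. Set $q'=0$ where $q$ is not differentiable. Fix a countable dense set $\mathcal B\subset(0,\infty)$ of points where $q$ is differentiable.

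**The noise field.** Take the even function $v\in\mathcal D$ from Lemma 1 below, and put

$$\xi_n(x)=\frac1{\sqrt n}\sum_{j\le n}x_j\,v(\langle x_j,x\rangle).$$

The summands are centered, because $v$ is even. They are uniformly bounded and uniformly Lipschitz in $x$. Hoeffding's inequality and Dudley's entropy bound show that $(\xi_n)$ is tight in $C(\mathbb S,\mathbb R^d)$, with $\sup_n\mathbb E\|\xi_n\|_\infty^4<\infty$. By the central limit theorem, $\xi_n$ converges in law to an even centered Gaussian field $\xi_\infty$.

**The operators.** Let $\mu$ be either $\sigma$ or $\mu_n=\frac1n\sum_{j\le n}\delta_{x_j}$. A kernel $k$ acts by $g\mapsto\int k(\cdot,x')g(x')\,d\mu(x')$. For a continuous field $\xi$, define the bounded symmetric kernels

$$H_\omega=h(\omega\langle x,x'\rangle),\qquad Q_\beta=q(\beta\langle x,x'\rangle),$$

$$R_\beta=\beta q'(\beta\langle x,x'\rangle)\big(\langle\xi(x),x'\rangle+\langle x,\xi(x')\rangle\big).$$

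For a finite set $F\subset\mathbb Q\times\mathcal B\times\mathbb Q$, define the operators

$$\Omega_\beta=Q_\beta R_\beta-R_\beta Q_\beta,\qquad D=\sum_{(\omega,\beta,\delta)\in F}e^{\delta\Omega_\beta}H_\omega^2\,e^{-\delta\Omega_\beta}.\tag{3}$$

On $L^2(\mu)$, $\Omega_\beta$ is antisymmetric and $D$ is positive semidefinite. Fix $\tau>0$. Write $\ell_n(\xi)$ and $\ell(\xi)$ for $\int|e^{-\tau D}\phi|^2d\sigma$ when $D$ is built from $\mu_n$ and from $\sigma$, respectively.

**Step 1: $\mathcal L_n^{++}\le\mathbb E\,\ell_n(\xi_n)$.**

Fix $n$ and let $X=(x_1,\dots,x_{n+1})$. Restricted to these points, an operator built from $\mu_n$ is an $(n+1)\times(n+1)$ matrix. A Transformer also multiplies the vector $(\phi(x_i))_{i\le n+1}$ by a matrix depending on $X$, which we call its label matrix.

Let $\mathcal G$ consist of the matrix functions $M(X)$ for which there is a sequence of FGD++ Transformers such that, uniformly in $X$:

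- the label matrices converge to $M(X)$;
- the final covariates converge to $X$.

The set $\mathcal G$ is closed under uniform limits. It is also closed under products: fix an approximation of the factor applied second, and use its continuity in the input covariates.

Let $\mathfrak g$ be the set of continuous $K(X)$ with $e^{tK}\in\mathcal G$ for all real $t$. Define $\mathfrak w$ in the same way with $t\ge0$. For bounded $K,K'$, the following limits are uniform as $m\to\infty$:

$$(e^{K/m}e^{K'/m})^m\to e^{K+K'},\qquad (e^{K/m}e^{K'/m}e^{-K/m}e^{-K'/m})^{m^2}\to e^{KK'-K'K}.$$

So $\mathfrak g$ is a Lie algebra and $\mathfrak w$ is a convex cone. The cone is invariant under conjugation by $e^K$ for $K\in\mathfrak g$.

A layer $(0,r,\omega)$ applies $I+rH_\omega$. Hence $H_\omega\in\mathfrak g$, and so $Q_\beta\in\mathfrak g$. Two layers with opposite $r$ apply $I-r^2H_\omega^2$, so $-H_\omega^2\in\mathfrak w$.

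Now consider the covariate flow

$$\dot u_i=\frac1n\sum_{j\le n}u_j\,v(\langle u_j,u_i\rangle),\qquad u_i(0)=x_i,\quad i\le n+1.$$

It exists up to a time $\eta_0>0$ that does not depend on $X$. Since $v\in\mathcal D$, its vector field is a finite linear combination of single-head fields. Cycling through these heads with small $a$ and $r=0$ is an Euler scheme. The fields are locally Lipschitz, so the scheme converges uniformly, both forward and backward along the trajectory.

Flow forward to time $\eta\le\eta_0$, update only the labels, and flow back. This shows that the matrix $Q_\beta(\eta)$ with entries $\frac1nq(\beta\langle u_i(\eta),u_j(\eta)\rangle)\mathbf 1_{j\le n}$ lies in $\mathfrak g$. Therefore

$$R_\beta^\eta=\sqrt n\,\big(Q_\beta(\eta)-Q_\beta\big)/\eta\in\mathfrak g .$$

Define $D^\eta$ by (3), with $R^\eta_\beta$ in place of $R_\beta$. Then $-D^\eta\in\mathfrak w$, so the loss of the label matrix $e^{-\tau D^\eta}$ is an upper bound for $\mathcal L_n^{++}$.

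We have $\dot u_i(0)=\xi_n(x_i)/\sqrt n$. Almost surely $q$ is differentiable at every $\beta\langle x_i,x_j\rangle$; for $i=j$ this holds because $\beta\in\mathcal B$. So as $\eta\to0$, $R_\beta^\eta$ converges almost surely and boundedly to $R_\beta$ with $\xi=\xi_n$. Dominated convergence proves the claim.

**Step 2: $\mathbb E\,\ell_n(\xi_n)\to\mathbb E\,\ell(\xi_\infty)$.**

First fix a deterministic $\xi$. Expand all exponentials in $e^{-\tau D}\phi(x)$ as power series. The expansion converges absolutely, uniformly in $n$ and in the prompt. Each term is a multiple of

$$n^{-m}\sum_{j_1,\dots,j_m}k_1(x,x_{j_1})\cdots k_m(x_{j_{m-1}},x_{j_m})\phi(x_{j_m}).$$

This is a bounded V-statistic, so it converges in mean square to the corresponding integral. Hence $\ell_n(\xi)\to\ell(\xi)$ in probability.

On bounded subsets of $C(\mathbb S,\mathbb R^d)$, the functions $\ell_n$ and $\ell$ have a common deterministic Lipschitz constant. Tightness and a finite net then give $\ell_n(\xi_n)-\ell(\xi_n)\to0$ in probability. So $\ell_n(\xi_n)\to\ell(\xi_\infty)$ in law.

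It remains to check uniform integrability. Since $e^{\delta\Omega_\beta}$ is an isometry of $L^2(\mu_n)$, integrating its derivative in $\delta$ gives

$$\|e^{\delta\Omega_\beta}g\|_\infty\le\|g\|_\infty+C\|\xi\|_\infty\|g\|_{L^2(\mu_n)}.$$

Also $\|H_\omega^2g\|_\infty\le C\|g\|_{L^2(\mu_n)}$. Therefore $\|Dg\|_\infty\le C(1+\|\xi\|_\infty)\|g\|_{L^2(\mu_n)}$, with $C$ independent of $n$.

Now $e^{-\tau D}\phi=\phi-\int_0^\tau De^{-sD}\phi\,ds$, and $e^{-sD}$ contracts $L^2(\mu_n)$. Thus $\ell_n(\xi_n)\le C(1+\|\xi_n\|_\infty)^2$, which has bounded second moment.

**Step 3: Putting the steps together.**

Take $\mu=\sigma$ and $\xi=\xi_\infty$. As $\tau\to\infty$, $e^{-\tau D}$ converges strongly to the projection onto $\ker D$. As $F$ increases to $\mathbb Q\times\mathcal B\times\mathbb Q$, these kernels decrease to

$$\mathcal N=\{g\in L^2(\sigma):H_\omega e^{-\delta\Omega_\beta}g=0\text{ for all }\omega,\delta\in\mathbb Q,\ \beta\in\mathcal B\}.$$

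Bounded convergence gives

$$\limsup_n\mathcal L_n^{++}\le\mathbb E\|\Pi_{\mathcal N}\phi\|^2,$$

where the projection acts on each $\mathbb H$-coordinate. By Lemma 2, the right side is zero.

For arbitrary $h$, run the same argument using only $\delta=0$. It then involves neither $q$ nor $v$, and never moves the covariates. By Lemma 5, $\bigcap_\omega\ker H_\omega$ is the closed span of the invisible degrees. So the resulting upper bound is $\kappa(h)$, which completes Theorem 1.

Finally, let $h$ be odd and non-polynomial, so that $\kappa(h)=\sum_{j\text{ even}}\kappa_j$. For any weights and demonstrations, induction in (1) shows that every $T_\ell$ is odd. Hence $g_L-\phi$ is odd, and (2) is at least $\kappa(h)$. The previous paragraph gives the matching upper bound. ∎

### A.2 Key Lemmas

Write $\lambda_j=\lambda_j^q$ for the Funk–Hecke coefficients of $q$ from Appendix C. Since $q$ is not a polynomial, Lemma 5 gives $\lambda_j\not\equiv0$ for every $j$ with the parity of $q$. Call $p$ an *exponent* of $q$ if $\lambda_j(\beta)=C\beta^p$ on $(0,\infty)$ for some $j$ and some $C\ne0$.

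**Lemma 1 (Choice of the flow).** *There is an even $v\in\mathcal D$ that is not identically zero on $[-1,1]$. If $q$ has an exponent, then that exponent is unique and positive, and one can take $v(t)=|t|^b$ for some $b\ge0$, with $|t|^0\equiv1$.*

*Proof.* A dilation of $h_{\rm even}\not\equiv0$ proves the first statement.

Let $p$ be an exponent, attained at degree $j$. For $s>0$, the function $q_s(t)=q(st)-s^pq(t)$ has identically zero $j$-th coefficient. By Lemma 5, it is zero or a polynomial of degree less than $j$.

A second exponent $p'$ would make $(s^p-s^{p'})q$ a polynomial, so $p$ is unique. We have $p\ge0$ because $\lambda_j$ is bounded near zero. If $p=0$, letting $s\to0$ shows that $q(0)-q$ is a polynomial. So $p>0$.

If $\mathcal D$ contains a non-zero even polynomial, then by dilation invariance it contains each of its monomials, and we take one as $v$. Otherwise $q=h_{\rm even}$ and every $q_s$ vanishes. Then $q$ is a non-zero multiple of $|t|^p$, and we take $b=p$. ∎

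**Lemma 2 (No function escapes the rotations).** *Almost surely, $\mathcal N=\{0\}$.*

*Proof.* Write $\xi=\xi_\infty$. Let $\rho(x)=\langle\xi(x),x\rangle$ be its radial part and $\xi^{\rm tan}=\xi-\rho x$ its tangential part. The function $\rho$ is odd. Each $\rho(x)$ is Gaussian with variance $\mathbb E[t^2v(t)^2]>0$, where $t=\langle x_1,x\rangle$. By Fubini's theorem, almost surely $\rho\ne0$ almost everywhere.

Let $g\in\mathcal N$. Setting $\delta=0$, and then differentiating at $\delta=0$, shows that every $H_\omega$ annihilates both $g$ and $\Omega_\beta g$. So both are orthogonal to all harmonics with the parity of $q$. In particular $g$ has the opposite parity, and $Q_\beta g=0$. For a harmonic $Y$ whose degree $j$ has the parity of $q$, we get

$$0=\langle\Omega_\beta g,Y\rangle=\lambda_j(\beta)\langle g,R_\beta Y\rangle.\tag{4}$$

In $R_\beta Y(x)$, the term containing $\xi(x')$ has an integrand that is odd in $x'$, so it vanishes. The other term is the derivative, at $w=x$ in the direction $\xi(x)$, of

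$$\int q(\beta\langle w,x'\rangle)Y(x')\,d\sigma(x')=\lambda_j(\beta|w|)\,Y(w/|w|).$$

With $\nabla$ denoting the spherical gradient, this gives

$$R_\beta Y=\lambda_j(\beta)\langle\xi^{\rm tan},\nabla Y\rangle+\beta\lambda_j'(\beta)\rho Y .$$

Put $I_Y=\int g\langle\xi^{\rm tan},\nabla Y\rangle\,d\sigma$ and $J_Y=\int g\rho Y\,d\sigma$. By (4) and continuity in $\beta$,

$$\lambda_j(\beta)I_Y+\beta\lambda_j'(\beta)J_Y=0\qquad\text{whenever }\beta>0\text{ and }\lambda_j(\beta)\ne0.\tag{5}$$

If $J_Y=0$, then $I_Y=0$. If $J_Y\ne0$, then $\lambda_j(\beta)=C\beta^{-I_Y/J_Y}$ on a component of $\{\lambda_j\ne0\}$. A power cannot vanish at a finite positive endpoint, so this component is $(0,\infty)$. Thus $-I_Y/J_Y$ is an exponent of $q$.

*Case 1: $q$ has no exponent.* Then every $J_Y$ is zero. Since $g\rho$ has the parity of $q$, we get $g\rho=0$, and so $g=0$.

*Case 2: $q$ has the exponent $p>0$.* This case includes ReLU. By the discussion after (5), $I_Y+pJ_Y=0$ for every $Y$ with the parity of $q$. For harmonics of the other parity, both integrals vanish by symmetry. Polynomials are dense in $C^1(\mathbb S)$, so

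$$\int g\,\big(\langle\xi^{\rm tan},\nabla\psi\rangle+p\rho\psi\big)\,d\sigma=0\qquad\text{for all }\psi\in C^1(\mathbb S).\tag{6}$$

We need two more almost sure properties of $\xi$.

First, $v=|t|^b$ satisfies $(tv)'=(b+1)v$. So the radial and tangential parts of each $\xi_n$ satisfy

$$\nabla\rho=(b+1)\,\xi^{\rm tan}.\tag{7}$$

This relation is closed under uniform limits. It therefore holds for $\xi$, and $\rho\in C^1$.

Second, $\mathbb E\|\xi_n\|^2_{W^{1,2}}$ is finite and independent of $n$. This norm is lower semicontinuous under uniform convergence, so $\xi\in W^{1,2}$ almost surely.

Equation (6) says that $\xi^{\rm tan}\cdot\nabla g=(p\rho-\operatorname{div}\xi^{\rm tan})g$ in distributions. By Lemma 6, applied in charts, $|g|$ solves the same equation. Hence (6) holds with $|g|$ in place of $g$. Take $\psi=\rho$ and use (7):

$$\int|g|\,\big((b+1)|\xi^{\rm tan}|^2+p\rho^2\big)\,d\sigma=0 .$$

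Since $p>0$ and $\rho\ne0$ almost everywhere, $g=0$. ∎

## B Theorem 4: Two ReLU layers

### B.1 Proof of Theorem 4

Define

$$w(x',x)=\frac{x}{2\sqrt d}-\sqrt d\,x'\,\mathrm{relu}\langle x',x\rangle,\qquad\zeta(x)=\frac1{\sqrt n}\sum_{j\le n}w(x_j,x).$$

Since $\mathbb E[x'\,\mathrm{relu}\langle x',x\rangle]=x/(2d)$, the summands are centered. The first layer sends $x$ to $(1-\gamma)T(x)$, where

$$T(x)=x+\varepsilon\zeta(x),\qquad\varepsilon=\frac{2\gamma}{1-\gamma}\sqrt{\frac dn},\qquad c=\frac{\varepsilon^2\sqrt d}{2\pi}.$$

Put

$$t_i=\sqrt d\langle x_i,x_{n+1}\rangle,\qquad\tilde t_i=\sqrt d\langle T(x_i),T(x_{n+1})\rangle-c,\qquad\psi(t)=\mathrm{relu}(\pm(t+c)).$$

By homogeneity of ReLU, varying $r$ gives every multiple of $\tilde U=n^{-1/2}\sum_{i\le n}y_i\psi(\tilde t_i)$ as the prediction. We compare it with $U=n^{-1/2}\sum_{i\le n}y_i\psi(t_i)$.

Let $\alpha_d=n/N$, $s_d^2=\mathbb E\psi(t_1)^2$ and $m_d=\sqrt N\,\mathbb E[\psi(t_1)P_k(t_1/\sqrt d)]$. Two applications of (11) give

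$$\mathbb E[P_k(\langle x_1,x_2\rangle)\psi(t_1)\psi(t_2)]=m_d^2/N.$$

Therefore

$$\mathbb E[y_{n+1}U]=\sqrt{\alpha_d}\,m_d,\qquad\mathbb EU^2=s_d^2+(\alpha_d-1/N)\,m_d^2.\tag{8}$$

As $d\to\infty$, $t_1$ converges to $G$ in law and in all moments. So its orthonormal polynomial $\sqrt NP_k(\cdot/\sqrt d)$ converges coefficientwise to $\mathrm{He}_k/\sqrt{k!}$. Also $\psi''$ is the point mass at $-c$. If $c\to c_*$, two Gaussian integrations by parts give

$$m_d^2\to\frac{\mathrm{He}_{k-2}(c_*)^2e^{-c_*^2}}{2\pi k!},\qquad s_d^2\to\mathbb E\,\mathrm{relu}(\pm(G+c_*))^2>0.\tag{9}$$

For bounded $c$ we have $\varepsilon^2=O(d^{-1/2})$. So for $n\ge d^2$, Lemma 4 gives

$$\mathbb E(\tilde U-U)^2=O_k\big(d^{-1/2}(\alpha_d+\log d)\big).\tag{10}$$

**(A)** The minimal loss is $1-\mathbb E[y_{n+1}\tilde U]^2/\mathbb E\tilde U^2$. Substitute (8), (9) and (10).

**(B)** If $n<N$, or if $d$ is bounded in terms of $k$, take $r=0$ and enlarge $C_k$. Otherwise fix $c>0$ with $\mathrm{He}_{k-2}(c)\ne0$, which determines $\gamma\in(0,1)$. By (9), $|m_d|$ is bounded below and $s_d$ is bounded above.

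By (8), the predictor $U/(\sqrt{\alpha_d}\,m_d)$ has loss at most $s_d^2/(\alpha_dm_d^2)$. By (10), replacing $U$ with $\tilde U$ gives loss

$$O_k\big(\alpha_d^{-1}+d^{-1/2}(1+\alpha_d^{-1}\log d)\big)=O_k(d^k/n+d^{-1/2}).$$

**(C)** Here $\phi$ takes values in an $N$-dimensional space, and $\int\phi\phi^\top d\sigma=I/N$. The posterior variance is the squared distance from $\phi(x_{n+1})$ to the span of $\phi(x_1),\dots,\phi(x_n)$. Its mean is at least $1-n/N$. ∎

### B.2 Key Lemmas

Assume $n\ge d^2$, and put $\eta=|\varepsilon|+\varepsilon^2$.

**Lemma 3 (The noise acts as a bias).** $\mathbb E(\tilde t_i-t_i)^2\le C\eta^2$.

*Proof.* Take $i=1$, $x=x_1$ and $\tilde x=x_{n+1}$. Then

$$\tilde t_1-t_1=\varepsilon\sqrt d\big(\langle\zeta(x),\tilde x\rangle+\langle x,\zeta(\tilde x)\rangle\big)+\varepsilon^2\sqrt d\Big(\langle\zeta(x),\zeta(\tilde x)\rangle-\frac1{2\pi}\Big).$$

We show that both brackets have root mean square $O(d^{-1/2})$.

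Condition on $x,\tilde x$. For $2\le j\le n$, the pairs $(a_j,b_j)=(w(x_j,x),w(x_j,\tilde x))$ are i.i.d. and centered, with $\mathbb E|a_j|^4,\mathbb E|b_j|^4\le C$. For a unit vector $e$,

$$\mathbb E\langle a_j,e\rangle^2\le d\,\mathbb E[\langle x_j,e\rangle^2\langle x_j,x\rangle^2]\le3/d,$$

and likewise for $b_j$. So the parts of $\zeta(x)$ and $\zeta(\tilde x)$ with $j\ge2$ have covariance at most $(3/d)I$, and mean squared norm at most $3$. The terms with $j=1$ have norm at most $2\sqrt{d/n}\le2/\sqrt d$. This bounds the first bracket. It also lets us drop $j=1$ from the second.

The remaining inner product is $\frac1n\sum_{j,l\ge2}\langle a_j,b_l\rangle$. Its off-diagonal part has second moment at most $2\,\mathbb E\langle a_2,b_3\rangle^2\le18/d$. Its diagonal part has variance at most $C/n$. With $s=\langle x,\tilde x\rangle$, the arc-cosine formula of Cho and Saul (2009) gives

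$$\mathbb E\langle a_2,b_2\rangle=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{2\pi}-\frac s{4d}=\frac1{2\pi}+O(|s|).$$

Finally, $\mathbb Es^2=1/d$. ∎

**Lemma 4.** $\mathbb E(\tilde U-U)^2\le C_k\eta^2(\alpha_d+\log d)$.

*Proof.* Let $\Delta_i=\psi(\tilde t_i)-\psi(t_i)$ and $M_{ij}=P_k(\langle x_i,x_j\rangle)$ for $i,j\le n$. Since $\Delta$ does not depend on the labels, the left side equals $\frac1n\mathbb E\,\Delta^\top M\Delta$.

The norm of $M$ equals that of $\sum_i\phi(x_i)\phi(x_i)^\top$. This is a sum of independent $N\times N$ rank-one projections, with mean $\alpha_dI$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives

$$\Pr(\|M\|\ge u)\le N(e\alpha_d/u)^u\qquad\text{for }u\ge\alpha_d.$$

Take $u=2e\alpha_d+\log_2(Nn^5)\le C_k(\alpha_d+\log d)$. The probability is then at most $n^{-5}$.

By Lemma 3, the event $\|M\|<u$ contributes at most $Cu\eta^2$. On its complement, use $\|M\|\le n$ and $|\zeta|\le2\sqrt{nd}$, which gives $|\Delta_i|\le C\eta n^2$. That event contributes at most $C\eta^2n^5\cdot n^{-5}$. ∎

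## C Background

Let $\nu=(d-3)/2$. The variable $t=\langle x_1,x_2\rangle$ has density proportional to $(1-t^2)^\nu$, and the $P_j$ are its orthogonal polynomials. For continuous $q$, put $\lambda_j^q(\beta)=\mathbb E[q(\beta t)P_j(t)]$. For a spherical harmonic $Y$ of degree $j$, the Funk–Hecke formula states that

$$\int q(\beta\langle x,x'\rangle)Y(x')\,d\sigma(x')=\lambda_j^q(\beta)Y(x).\tag{11}$$

If $q$ is locally Lipschitz, then $\lambda_j^q$ is $C^1$ on $(0,\infty)$. Indeed, its derivative is $\mathbb E[tq'(\beta t)P_j(t)]$. After the substitution $u=\beta t$, this is continuous in $\beta$ because dilation is continuous in $L^1$.

The next lemma is a form of the classical injectivity of Abel-type transforms.

**Lemma 5.** *Let $q$ be continuous, with the parity of $j$. Then $\lambda_j^q\equiv0$ on $(0,\infty)$ if and only if $q$ is zero or a polynomial of degree less than $j$.*

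*Proof.* Sufficiency is orthogonality. Conversely, suppose $\lambda_j^q\equiv0$. Rodrigues' formula gives

$$\int q(u)\,\partial_u^j(s-u^2)_+^{j+\nu}\,du=0\qquad\text{for all }s>0.$$

Every even $\vartheta\in C_c^\infty(\mathbb R)$ is a smooth, compactly supported function of $u^2$. By Weyl fractional inversion,

$$\vartheta(u)=\int_0^\infty(s-u^2)_+^{j+\nu}\chi(s)\,ds$$

for some continuous $\chi$ of bounded support. The $L^1(du)$ norm of $\partial_u^j(s-u^2)_+^{j+\nu}$ is $Cs^{(j+d-2)/2}$. So Fubini's theorem gives $\int q\,\vartheta^{(j)}=0$. The distribution $q^{(j)}$ is even and annihilates all even test functions, so it is zero. ∎

**Lemma 6 (Renormalization; DiPerna and Lions, 1989).** *On an open subset of $\mathbb R^m$, let $\mathbf b\in W^{1,2}_{\rm loc}$ be a vector field, and let $c,g\in L^2_{\rm loc}$. Interpret $\mathbf b\cdot\nabla g$ as $\operatorname{div}(g\mathbf b)-g\operatorname{div}\mathbf b$. If $\mathbf b\cdot\nabla g=cg$ in distributions, then $\mathbf b\cdot\nabla|g|=c|g|$.*

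*Proof.* By their commutator lemma (Lemma II.1), the mollifications $g_\epsilon$ satisfy $\mathbf b\cdot\nabla g_\epsilon\to cg$ in $L^1_{\rm loc}$. Apply the chain rule to $\sqrt{g_\epsilon^2+s^2}$. Let $\epsilon\to0$, and then $s\to0$. ∎
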